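# BRANCHING IN PLACE OF REGENERATION: STEADY-STATE DERIVATIVE ESTIMATION UNDER POLYNOMIAL MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a likelihood ratio estimator of a steady-state derivative that uses no regeneration times, no coupling and no transition density. It only reads costs and scores, and restarts the simulation from stored states. Suppose that the cost is bounded, that the score has a uniform exponential moment, and that the chain mixes in total variation at rate $O(k^{-a})$, with $a>1$. For $a\ge2$, the root mean square error with an expected budget of $C$ transitions is at most $C^{-1/2}$, up to logarithmic factors. For $1<a<2$, the exponent $1/2$ becomes $(2a-1)/(2a+2)$. Neither exponent can be improved uniformly over this class, even by a method that sees the regeneration times. In contrast, methods that read costs and scores along independent, unbranched runs cannot uniformly beat $C^{-a/(2a+1)}$. An upper bound is also given for unbounded costs with enough moments.

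**Keywords:** Gradient estimation, steady state, likelihood ratio, branching, polynomial mixing.

## 1. Introduction

L'Ecuyer [12] studied how fast a steady-state derivative can be estimated when the regenerative structure of the system is not used. Under assumptions on the bias and variance of finite runs, he found that the likelihood ratio (LR) method converges at rate $C^{-1/4}$ in the budget $C$, and at rate $C^{-1/3}$ with a control variate. The canonical rate $C^{-1/2}$ was available when perturbation analysis applies, or when regenerative cycles can be identified [8,14]. This leaves a basic question: does one need to *see* the regenerations, or is it enough that the system forgets its past?

Later work answers the question only in part. Glynn and Olvera-Cravioto [9] give limit laws for centered LR estimators under geometric ergodicity. One can also truncate or discount the score [2]. This costs little when correlations decay geometrically, but a power of $C$ when they decay polynomially. Wang and Rhee [19] obtain unbiased estimators with finite variance for geometrically ergodic chains. They build on Douc et al. [6], who solve Poisson's equation under polynomial conditions. Both papers require an implementable coupling under which two copies of the chain meet.

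We show that polynomial forgetting is enough, provided that a run can be *branched*, that is, continued several times from a stored state. Consider bounded costs and mixing rate $O(k^{-a})$, under the assumptions of section 2. We prove the following bounds on the worst-case root mean square error, with logarithmic factors omitted in the first line.

| Procedure | Bound | $1<a<2$ | $a\ge2$ |
|---|---|---|---|
| Branching, states hidden (theorem 2) | upper | $C^{-(2a-1)/(2a+2)}$ | $C^{-1/2}$ |
| Any, regenerations visible (theorem 3) | lower | $C^{-(2a-1)/(2a+2)}$ | $C^{-1/2}$ |
| Any unbranched, states hidden (theorem 4) | lower | $C^{-a/(2a+1)}$ | $C^{-a/(2a+1)}$ |

Thus, once branching is allowed, seeing the regenerations is worth at most a logarithmic factor over this class. Without branching, a power of $C$ is lost whenever $a>(1+\sqrt3)/2$.

The main tool is theorem 1. It estimates the effect of the current state on a distant cost with a variance governed by the mixing coefficient, as a good coupling would. It does so by averaging up a binary tree of runs, clipping at each node, and retaining only what has been clipped off.

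Several ingredients are borrowed. These are multilevel telescoping and the random choice of a level [7,15], trapezoidal lag windows [13], and the two-point method for lower bounds [18]. Recursive multilevel schemes are known for nested expectations [3,17], but the cost in [17] is exponential in the depth, whereas our depth grows with the budget. Central limit theorems on binary trees are known under geometric ergodicity [11]. Branching has also been used to reduce the variance of steady-state averages [20].

Section 2 sets out the assumptions. The estimator is analyzed in section 3, and the lower bounds are proved in section 4. Section 5 treats the two queueing measures of [12] with heavy-tailed service times.

## 2. Model and assumptions

Let $\{X_j\}$ be a Markov chain on a Borel space, started at $s_0$, whose law depends on a parameter $\theta$ in an open interval $\Theta$. A transition from $x$ produces the next state $X_1$ and a real *score* $S_1$, with a joint law that depends only on $x$ and $\theta$. Typically $S_j=\partial_\theta\ln f_\theta(\zeta_j)$, where $\zeta_j$ is an input variable with density $f_\theta$. Put $M_t=S_1+\dots+S_t$. The cost at step $j$ is $g(X_j)$, where $g$ does not depend on $\theta$.

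We write $P$ for the transition kernel and usually suppress $\theta$. Let $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$, and let $[y]_r=\max(-r,\min(y,r))$. For an invariant law $\pi$, define

$$\delta_k(x)=\|P^k(x,\cdot)-\pi\|,\qquad \beta(k)=\int\delta_k\,d\pi .$$

Both are nonincreasing in $k$.

Fix $a>1$, $p\in(2,\infty]$ and $B\ge1$ such that

$$b=a(1-2/p)>1 .$$

The class $\mathcal M(a,p,B)$ consists of the models that satisfy the following for every $\theta\in\Theta$.

**(A1)** There is an invariant law $\pi$ with $\beta(k)\le Bk^{-a}$ and $\delta_k(s_0)\le Bk^{-a}$ for all $k\ge1$.

**(A2)** $E_{s_0}|g(X_t)|^p\le1$ for all $t\ge1$. For $p=\infty$, this means $|g|\le1$, and then $b=a$.

**(A3)** $E_xS_1=0$ and $E_xe^{|S_1|/B}\le2$ for all $x$. For each $t$, the finite-horizon LR formula holds:
$$\frac{d}{d\theta}E_{s_0}g(X_t)=E_{s_0}[M_tg(X_t)].$$

By (A1) and (A2), $\|g\|_{L^p(\pi)}\le1$ and $E_{s_0}g(X_t)\to\alpha(\theta):=\pi g$. The target is $\alpha'(\theta_0)$.

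A *procedure* repeatedly selects a parameter value and a stored state (initially, only $s_0$ is stored). It simulates one transition with fresh randomness, stores the new state, and reads the cost and the score. Its choices may be adaptive and randomized. Unless stated otherwise, it cannot inspect the states. It has *budget* $C$ if its expected number of transitions is at most $C$. It is *unbranched* if each transition either starts a new run from $s_0$ or extends a run from its last state.

Below, $c$ denotes positive constants that depend only on $a,p,B$ and on the tuning exponent $\gamma$ of section 3.3. We use Davydov's inequality [5]: for a stationary chain with coefficients $\beta(k)$,

$$|\mathrm{Cov}(f_1(X_0),f_2(X_k))|\le12\,\beta(k)^{1-2/p}\|f_1\|_p\|f_2\|_p. \tag{1}$$

The first lemma separates a score sum from an arbitrary, possibly dependent, factor.

**LEMMA 1**

For any initial law, $EM_L^2\le cL$. If $\xi\ge0$ is any random variable defined together with the chain, then for $L\ge2$ and $k\in\{1,2\}$,

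$$E[|M_L|^k\xi]\le c(\sqrt L\ln L)^k\big(E\xi+L^{-a}\|\xi\|_{p/2}\big). \tag{2}$$

*Proof*

Expanding the exponential and using (A3) gives $E_xe^{\lambda S_1}\le1+\lambda^2B^2$ for $|\lambda|\le1/B$. By successive conditioning,
$$E\exp\big(|M_L|/(B\sqrt L)\big)\le2e .$$
This bounds every moment of $M_L/\sqrt L$.

Let $s$ be the conjugate exponent of $p/2$. The event $|M_L|\le2asB\sqrt L\ln L$ contributes the first term of (2). Its complement has probability at most $2eL^{-2as}$. By Hölder's inequality, the complement contributes at most
$$\|\xi\|_{p/2}\,\|M_L^k\|_{2s}\,(2eL^{-2as})^{1/(2s)}\le cL^{k/2-a}\|\xi\|_{p/2}.\qquad\square$$

The next representation is familiar under Lyapunov conditions [9,16]. We verify it under ours.

**LEMMA 2**

Let $\chi_k=E_\pi[S_1g(X_{k+1})]$. Then $\alpha$ is differentiable, $\alpha'(\theta)=\sum_{k\ge0}\chi_k$, and $|\alpha'(\theta)|\le c$.

*Proof*

Put $\bar g=g-\pi g$ and $\chi_{k,t}=E_{s_0}[S_{t-k}\bar g(X_t)]$. The derivative in (A3) equals $\sum_{k<t}\chi_{k,t}$.

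Fix $k$. The law of $(S_{t-k},X_t)$ is within $\delta_{t-k-1}(s_0)$ of its stationary version, and $S_{t-k}\bar g(X_t)$ has second moment at most $c$ under both laws. Hence $\chi_{k,t}\to\chi_k$, uniformly in $\theta$.

Now let $\mathcal I$ be a nonempty interval of integers in $[2\ell,4\ell)\cap[0,t)$. Conditioning at time $t-\ell\ge\ell$ gives

$$\Big|\sum_{k\in\mathcal I}\chi_{k,t}\Big|^2\le c\ell\,E_{s_0}\big[(P^\ell\bar g)^2(X_{t-\ell})\big].$$

Split $g$ into $[g]_r$ and $g-[g]_r$, with $r=\ell^{a/p}$, and center each part. We have
$$E_{s_0}\delta_\ell(X_{t-\ell})\le\beta(\ell)+\delta_{t-\ell}(s_0)\le2B\ell^{-a},$$
so the first part contributes at most $cr^2\ell^{-a}=c\ell^{-b}$ to the mean of $(P^\ell\bar g)^2$. By Jensen's inequality and (A2), the second contributes at most $cr^{2-p}=c\ell^{-b}$; it vanishes if $p=\infty$.

Therefore $|\sum_{k\in\mathcal I}\chi_{k,t}|\le c\ell^{(1-b)/2}$. Letting $t\to\infty$ gives the same bound for the $\chi_k$. These bounds are summable over $\ell=1,2,4,\dots$, so the series converges and is bounded by $c$. The finite-horizon derivatives converge to it uniformly in $\theta$, which proves the lemma. $\square$

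## 3. A branching estimator and its convergence rate

### 3.1. A TELESCOPING SUM

All simulations in this section are made at $\theta_0$. We run two independent copies of the chain side by side. The pair $\mathbf X_j=(X_j,X_j')$ has kernel $Q=P\otimes P$ and invariant law $\Pi=\pi\otimes\pi$. For $\mathbf x=(x,x')$,

$$\|Q^k(\mathbf x,\cdot)-\Pi\|\le\delta_k(x)+\delta_k(x'). \tag{3}$$

In particular, (1) applies to the pair with $2\beta$ in place of $\beta$. A *step* of the pair costs two transitions.

Let $M_t$ be the score sum of the first copy, and put

$$G_t=\sum_{j=1}^t\big(g(X_j)-g(X_j')\big),\qquad d_L=\frac1LE_\Pi[M_LG_{2L}].$$

A score is uncorrelated with earlier costs and with the second copy. Hence $d_L=L^{-1}\sum_{i=1}^L\sum_{k=0}^{2L-i}\chi_k$, which tends to $\alpha'(\theta_0)$ by lemma 2.

For a given $L$, let $W(\mathbf x)=(G_L+G_{2L})/(2L)$ be computed from a run started at $\mathbf x$, and let $w(\mathbf x)=EW(\mathbf x)$. With a stationary start, $W$ has mean zero and $\|W\|_p\le3$.

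Cutting $M_{2L}$ into two halves and using stationarity gives
$$E_\Pi[M_{2L}G_{4L}]=E_\Pi[M_LG_{4L}]+E_\Pi[M_LG_{3L}].$$
Consequently,

$$d_{2L}-d_L=\frac{E_\Pi[M_L(G_{3L}+G_{4L}-2G_{2L})]}{2L}=E_\Pi\big[M_L\,Q^Lw(\mathbf X_L)\big]. \tag{4}$$

Since $\Pi w=0$, inequality (1) applied to $\mathrm{sgn}(Q^Lw)$ and $w$ yields $\Pi|Q^Lw|\le cL^{-b}$. By (2), the quantity in (4) is at most $cL^{1/2-b}\ln L$ in absolute value. Summing over $L,2L,4L,\dots$, we obtain

$$|\alpha'(\theta_0)-d_L|\le cL^{1/2-b}\ln L\qquad(L\ge2). \tag{5}$$

This bound falls below $C^{-1/2}$ only when $L$ is a power of $C$. The difficulty is to estimate (4) for such $L$ without paying a power of $C$ in variance.

### 3.2. CLIPPED BINARY TREES

Let $V(\mathbf x)$ be a random variable computed from a run of at most $2L$ steps from $\mathbf x$. Assume that $|V|\le1$ and that $V(x',x)$ has the law of $-V(x,x')$. We want to estimate $Q^Lv(\mathbf x)$, where $v(\mathbf x)=EV(\mathbf x)$.

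Choose an integer depth $J$ with $1\le J\le L/2$ and a threshold $K\ge1$. Let $m=\lfloor L/(2J)\rfloor$ and $Z_0=V$. For $j\ge1$, make two independent runs of $m$ steps from $\mathbf x$, ending at $\mathbf X^{(1)}$ and $\mathbf X^{(2)}$. Using independent recursive calls, set

$$H_j(\mathbf x)=\frac{Z_{j-1}(\mathbf X^{(1)})+Z_{j-1}(\mathbf X^{(2)})}{\sqrt2},\qquad Z_j=[H_j]_K,\qquad D_j=H_j-Z_j. \tag{6}$$

Note that $|Z_j|\le K$, $|H_j|\le\sqrt2K$ and $|D_j|\le K$.

The estimator $T(\mathbf x)$ selects level $j\in\{1,\dots,J\}$ with probability $2^{-j}/J$, and returns zero with the remaining probability. If level $j$ is selected, it runs $L-jm$ steps from $\mathbf x$, reaching a state $\mathbf y$, and returns

$$T(\mathbf x)=J\,2^{j/2}D_j(\mathbf y). \tag{7}$$

The two terms in (6) are nearly independent, so clipping is rare. When a slowly mixing state makes them dependent, clipping prevents that dependence from being amplified further up the tree. The gain resembles the one obtained by tossing the same coin repeatedly when searching for a rare biased coin [4].

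The following theorem holds for any chain with an invariant law.

**THEOREM 1**

Let $\varepsilon\in(0,1/e]$ satisfy $\varepsilon\ge2\beta(m)$, and put $\kappa=\ln(1/\varepsilon)$. Suppose that $J\varepsilon\kappa^2\le1$ and $K\ge\kappa$. Then, for every $\mathbf x=(x,x')$:

(i) $|ET(\mathbf x)-Q^Lv(\mathbf x)|\le K2^{-J/2}$;

(ii) computing $T(\mathbf x)$ takes at most $4L$ steps on average;

(iii) $ET(\mathbf x)^2\le J^2K^2\min\{1,\ 10\varepsilon+\delta_m(x)+\delta_m(x')\}$.

*Proof*

Let $z_j(\mathbf x)=EZ_j(\mathbf x)$ and $e_j(\mathbf x)=ED_j(\mathbf x)$. From (6), $\sqrt2\,Q^mz_{j-1}=z_j+e_j$. Iterating this identity gives

$$Q^Lv=2^{-J/2}Q^{L-Jm}z_J+\sum_{j=1}^J2^{-j/2}Q^{L-jm}e_j .$$

The sum is $ET$, and $|z_J|\le K$. This proves (i).

Level $j$ uses at most $L+2^{j+1}m+2^j(2L)\le2^j(4L)$ steps. This proves (ii).

For (iii), first draw the root of the tree from $\Pi$. Exchanging the two copies preserves $Q$ and $\Pi$, and clipping is an odd function. By induction, each $Z_j$ therefore has a symmetric law.

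The two children of the root have joint law
$$\int\Pi(d\mathbf x)\,Q^m(\mathbf x,\cdot)\otimes Q^m(\mathbf x,\cdot).$$
Replacing the second factor by $\Pi$ turns this into $\Pi\otimes\Pi$. By (3), the change in total variation is at most $2\beta(m)\le\varepsilon$. So the law of $H_j$ is within $\varepsilon$ of the law of
$$H_j^*=(Z+Z^*)/\sqrt2,$$
where $Z$ and $Z^*$ are independent copies of $Z_{j-1}$ with stationary roots.

Put $\lambda=\kappa/K\le1$ and $F_j(u)=E_\Pi\cosh(u\lambda Z_j)$. We claim that

$$\ln F_j(u)\le(1+j\varepsilon\kappa^2)\frac{u^2}2+u^4,\qquad0\le u\le1. \tag{8}$$

For $j=0$, this follows from $\cosh u\le e^{u^2/2}$. For $j\ge1$, symmetry and independence give
$$E\cosh(u\lambda H_j^*)=F_{j-1}(u/\sqrt2)^2 .$$
The function $y\mapsto\cosh(u\lambda[y]_K)$ is at most $\cosh(u\lambda y)$, and its oscillation is
$$\cosh(u\kappa)-1\le\tfrac12u^2\kappa^2+\tfrac12u^4e^\kappa .$$
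Since $\varepsilon e^\kappa=1$, we get
$$F_j(u)\le F_{j-1}(u/\sqrt2)^2+\tfrac12\varepsilon\kappa^2u^2+\tfrac12u^4 .$$
Because $F_{j-1}\ge1$, it follows that
$$\ln F_j(u)\le2\ln F_{j-1}(u/\sqrt2)+\tfrac12\varepsilon\kappa^2u^2+\tfrac12u^4 .$$
The first term on the right preserves the quadratic part of the induction hypothesis and halves its quartic part. This proves (8).

For $j\le J$, (8) gives $E\cosh(\lambda H_j^*)\le e^{3/2}$. Also,
$$\lambda^2(|y|-K)_+^2\le e^{\lambda|y|-\kappa}\le2\varepsilon\cosh(\lambda y).$$
As $1/\lambda\le K$, we obtain $E(|H_j^*|-K)_+^2\le9\varepsilon K^2$. Both $H_j$ and $H_j^*$ are bounded by $\sqrt2K$, so passing from $H_j^*$ to $H_j$ adds at most $\varepsilon K^2$. Hence

$$E_\Pi D_j^2\le10\varepsilon K^2. \tag{9}$$

Finally,
$$ET(\mathbf x)^2=J\sum_{j=1}^J\int Q^{L-jm}(\mathbf x,d\mathbf y)\,ED_j(\mathbf y)^2 .$$
Each integrand lies in $[0,K^2]$, and $L-jm\ge m$. Part (iii) now follows from (3) and (9). $\square$

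The bias in (i) decreases exponentially in $J$, although the chain need not mix geometrically.

### 3.3. THE DERIVATIVE ESTIMATOR

Choose exponents
$$\rho=a/p,\qquad\eta=\frac1{1+\min(b,2)},\qquad\gamma\ge\frac{a+2}{b-1}.$$
For a large integer $n$, define

$$J=\lceil(3+2\rho)\log_2n\rceil,\qquad L_i=2^i\lceil J^\gamma\rceil,\qquad n_i=\Big\lceil\frac n{(i+1)^2L_i}\Big\rceil. \tag{10}$$

Let $I$ be the first index with $L_I\ge n^\eta$. For large $n$, we have $L_I<2n^\eta\le2\sqrt n$.

The basic replicate, computed from a run started at $\mathbf x$, is
$$\psi_*(\mathbf x)=M_{L_0}G_{2L_0}/L_0 .$$

For $0\le i<I$, put $L=L_i$ and $r=3L^\rho$. Let $T$ be the estimator (7) with $V=[W]_r/r$ and $K=(\ln L)^2$. Define
$$U(\mathbf y)=rT(\mathbf y)+W'-[W']_r,$$
where $W'$ is obtained by running $L$ steps from $\mathbf y$ and then computing $W$. For bounded costs, $W'-[W']_r=0$. The correction at scale $i$ runs $L$ steps from $\mathbf x$ and returns
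$$\psi_i(\mathbf x)=M_L\,U(\mathbf X_L).$$

Starting states come from one *main run* of $2n$ steps from $(s_0,s_0)$. Let $\bar\psi_i$ be the average of $n_i$ replicates of $\psi_i$, started from the states of the main run at times $n+kL_i$, $0\le k<n_i$. Define $\bar\psi_*$ in the same way, using $n_0$ and $L_0$. Given the main run, all replicates are independent. The estimator is

$$Y_n=\Big[\bar\psi_*+\sum_{i=0}^{I-1}\bar\psi_i\Big]_{\ln n}. \tag{11}$$

**THEOREM 2**

There are constants $c$ and $n_*$, depending only on $a,p,B,\gamma$, such that the following holds for all $n\ge n_*$ and all models in $\mathcal M(a,p,B)$. The estimator (11) uses at most $60n$ transitions on average, and its mean square error $R_n=E[Y_n-\alpha'(\theta_0)]^2$ satisfies:

(i) $R_n\le c\,n^{-1}(\ln n)^\gamma(\ln\ln n)^6$ if $b>2$;

(ii) $R_n\le c\,n^{-(2b-1)/(b+1)}(\ln n)^{a+12}$ if $1<b\le2$.

In particular, for $|g|\le1$, the single choice $\rho=0$, $\eta=1/3$, $\gamma=4$ gives (i) for every $a>2$ and every $B$.

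*Proof*

*Applicability of theorem 1.* At scale $L=L_i$, take $\varepsilon=2Bm^{-a}$. Since $\gamma-1\ge3/(a-1)$, for large $n$ we have $L\ge2J$ and

$$L^{-a}\le\varepsilon\le c(J/L)^a\le cJ^{-3}. \tag{12}$$

Thus $\kappa\le a\ln L\le K$ and $J\varepsilon\kappa^2\le cJ\sqrt\varepsilon\le1$ for large $n$, at all scales.

*Cost.* A replicate of $\psi_i$ takes at most $8L_i$ steps on average. The expected total number of steps is at most
$$2n+2(n+L_0)+8\Big(n\sum_{i\ge0}(i+1)^{-2}+L_I\Big)\le30n .$$

*Initialization.* For large $n$, $|\alpha'(\theta_0)|\le\ln n$. The final clipping then cannot increase the error, and it bounds the squared error by $4(\ln n)^2$. At time $n$, the law of the main run is within $2Bn^{-a}$ of $\Pi$. Replacing that law by $\Pi$ changes $R_n$ by at most $cn^{-a}(\ln n)^2\le c/n$. We may therefore take the main run to be stationary from time $n$, and omit the final clipping.

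*Bias.* Let $u(\mathbf y)=EU(\mathbf y)$. Theorem 1(i) and the choice of $J$ give
$$|u-Q^Lw|\le rK2^{-J/2}\le1/n .$$
By (4), $E\bar\psi_i$ differs from $d_{2L_i}-d_{L_i}$ by at most $c\sqrt{L_i}/n$. Also, $E\bar\psi_*=d_{L_0}$. By (5), the total bias is at most

$$cn^{-3/4}+cn^{-\eta(b-1/2)}\ln n \tag{13}$$

in absolute value.

*Dependence between replicates.* Consider an average $\bar\psi$ of $n_i$ replicates with spacing $L=L_i$, and let $\phi(\mathbf x)=E\psi(\mathbf x)$. We can write $\phi(\mathbf x)=E_{\mathbf x}[M_L\xi]$, where $\xi=G_{2L}/L$ for $\psi_*$ and $\xi=u(\mathbf X_L)$ for $\psi_i$. In both cases, $\|\xi\|_p\le4$ under a stationary start. The Cauchy–Schwarz and Jensen inequalities give $\|\phi\|_{L^p(\Pi)}\le c\sqrt L$.

By conditional independence and (1), two replicates $k$ places apart have covariance at most $cL(kL)^{-b}$. Since $b>1$,

$$\mathrm{Var}(\bar\psi)\le\frac{E_\Pi\psi^2+cL^{1-b}}{n_i}. \tag{14}$$

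*The basic term.* By (1), $E_\Pi(G_{2L}/L)^2\le c/L$. Lemma 1 then gives $E_\Pi\psi_*^2\le c(\ln L_0)^2$. Hence

$$\mathrm{Var}(\bar\psi_*)\le cL_0(\ln L_0)^2/n. \tag{15}$$

*The corrections.* Let $\tau(\mathbf y)=ET(\mathbf y)^2$. By theorem 1(iii), $\tau\le J^2K^2$ and $\Pi\tau\le11J^2K^2\varepsilon$. Apply (2) with $\xi=\tau(\mathbf X_L)$, and use (12) and $b=a-2\rho$. This gives
$$r^2E_\Pi[M_L^2\,T(\mathbf X_L)^2]\le cJ^{a+2}L^{1-b}(\ln L)^6 .$$
If $p<\infty$, then $E(W'-[W']_r)^2\le3^pr^{2-p}=9L^{-b}$. By (2), this part of $U$ contributes at most $cL^{1-b}(\ln L)^2$ to $E_\Pi\psi_i^2$. It follows from (14) that

$$\sqrt{\mathrm{Var}(\bar\psi_i)}\le c\,n^{-1/2}(i+1)\,J^{1+a/2}L_i^{1-b/2}(\ln L_i)^3. \tag{16}$$

*Summation.* We add standard deviations, so no independence between scales is needed.

If $b>2$, the sum of the bounds (16) is at most a constant times the first one. The choice of $\gamma$ gives $J^{a+2}L_0^{2-b}\le L_0$. Together with (15), this bounds the variance by $cL_0(\ln L_0)^6/n$. Since $\eta(2b-1)>1$, the square of (13) is at most $c/n$. This proves (i).

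If $b\le2$, use $I\le c\ln n$ and $L_i\le2n^\eta$. The variance is at most
$$c(\ln n)^{a+12}\,n^{\eta(2-b)-1}+cL_0(\ln L_0)^2/n .$$
Moreover, $1-\eta(2-b)=\eta(2b-1)=(2b-1)/(b+1)$, so the first term and the square of (13) satisfy (ii). The second term also does if $b<2$, or if $b=2$ and $\gamma<a+12$.

**The boundary case $b=2$ of (ii) therefore carries the additional restriction $\gamma<a+12$**, which the admissible choice $\gamma=a+2$ satisfies. For larger $\gamma$, the same estimates give (ii) at $b=2$ with $(\ln n)^{\gamma+1}$ in place of $(\ln n)^{a+12}$. $\square$

A fixed budget can replace the expected one. Run $k=\lceil16\ln C\rceil$ independent copies of (11), each with expected cost at most $C/(8k)$. Abort a copy, returning zero, before it exceeds $C/k$ transitions. With probability at least $3/4$, a copy finishes with error at most $\sqrt{8R_n}$. By Hoeffding's inequality, the median fails to do so with probability at most $C^{-2}$. Since the median is bounded by $\ln C$, the bounds of theorem 2 lose only one further factor $\ln C$.

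The same trees give a counterpart of the estimator in [6] that needs no coupling.

**COROLLARY**

Suppose that $|g|\le1$, and that $\beta(k)$, $\delta_k(x)$ and $\delta_k(x')$ are at most $Bk^{-a}$, with $a>3$. Given $x$ and $x'$ as stored states, the Poisson series $\sum_{k\ge1}[P^kg(x)-P^kg(x')]$ can be estimated at expected cost $O(n)$ with mean square error $O((\ln n)^c/n)$.

*Proof*

Use (10) with $\rho=0$, $\eta=1/3$ and $\gamma=4$. Estimate the first $L_0$ terms from $n_0$ ordinary runs, with variance at most $4L_0^3/n$.

For the terms in $(L_i,2L_i]$, average $n_i$ independent copies of $2L_iT(x,x')$, with $V=G_{L_i}/(2L_i)$ and $K=(\ln L_i)^2$. By theorem 1 and (12), the variance is at most
$$c(i+1)^2J^{a+2}L_i^{3-a}(\ln L_i)^4/n .$$
These bounds sum to $O((\ln n)^c/n)$. The omitted terms and the biases of the trees total $O(n^{-2/3})$. $\square$

## 4. Lower bounds on the mean square error

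In this section, $a>1$, $B\ge\max(3,2^a)$ and $C\ge1$. Put $N=\lfloor16C\rfloor$.

We use the following reduction. Suppose that two models have derivatives $0$ and $\Delta>0$, and that a procedure with budget $C$ has mean square error at most $\Delta^2/64$ in both. Consider the event that it finishes within $N$ transitions and returns more than $\Delta/2$. By Markov's inequality, this event has probability at most $1/16$ in the first model and at least $7/8$ in the second. To prove a lower bound of $\Delta^2/64$, it therefore suffices to show that the laws of the records of the first $N$ transitions are within total variation distance $1/2$.

Take $\Theta=(-1/2,1/2)$ and $\theta_0=0$. The inputs $\zeta_j\in\{-1,1\}$ have mean $\theta$, and $S_j=\zeta_j/(1+\theta\zeta_j)$. Costs take the values $\pm1$ and are included in the state. Conditions (A2) and (A3) then hold.

Given an integer $L\ge1$ and $h\in(0,1]$, put $q=(2L)^{-a-1}$ and define the *excursion model* as follows.

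- The chain starts idle. From an idle state, it begins an excursion with probability $q$, independently of the inputs, and otherwise stays idle.
- An excursion occupies $2L$ steps and is followed by an idle step.
- During the first $L$ steps of an excursion, the state accumulates the inputs. Let $\sigma\in\{-1,0,1\}$ be the sign of their sum.
- During the last $L$ steps, the costs are conditionally independent with mean $h\sigma$. All other costs are independent fair signs.

The *null model* is the same with $q=0$. It satisfies (A1) and has $\alpha\equiv0$.

To check (A1) for the excursion model, put $\ell=2L$. The probability of not being idle at time $k$ is at most $q\ell=\ell^{-a}$ if the chain starts idle. The same holds from any state if $k\ge\ell$, and hence under $\pi$. For $1\le k<\ell$, this gives $\delta_k(s_0)\le\ell^{-a}$ and $\beta(k)\le2\ell^{-a}$. It also shows that $P^\ell$ contracts total variation by a factor of at most $\ell^{-a}$. So, for $k\ge\ell$ and every $x$,
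$$\delta_k(x)\le\ell^{-a\lfloor k/\ell\rfloor}\le(2/k)^a .$$

By the renewal-reward theorem, $\alpha(\theta)=hqL\,E_\theta\sigma/(1+2qL)$. The derivative of $E_\theta\sigma$ at zero is $E_0|\zeta_1+\dots+\zeta_L|$. This is at least $\sqrt{L/3}$, by Hölder's inequality and the fourth-moment bound $3L^2$. Therefore

$$\Delta=\alpha'(0)\ge hqL^{3/2}/3. \tag{17}$$

### 4.1. ARBITRARY PROCEDURES

**THEOREM 3**

For every procedure with budget $C$, even one that sees the states, some model in $\mathcal M(a,\infty,B)$ gives a mean square error of at least
$$c\max\{C^{-1},\,C^{-(2a-1)/(a+1)}\}.$$
The model can be taken to be a finite chain, whose regeneration times are then visible.

*Proof*

Take $h=1$, and let $L$ be the smallest integer with $(2L)^{a+1}\ge2N$. The excursion and null experiments can be coupled to agree until an excursion begins. This happens within $N$ transitions with probability at most $Nq\le1/2$. By (17),
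$$\Delta^2\ge cL^{1-2a}\ge cC^{-(2a-1)/(a+1)} .$$

For the other bound, let the state consist only of the current cost, drawn with conditional mean $h\zeta_j$. The states are independent and $\alpha'(0)=h$. Compare $h=0$ with $h^2=1/(2N)$. Each transition contributes at most $-\frac12\ln(1-h^2)\le h^2$ to the relative entropy. By Pinsker's inequality, the total variation distance is at most $1/2$. $\square$

### 4.2. UNBRANCHED PROCEDURES

The next theorem covers LR estimators with any window or control variate computed from the costs and scores. It also covers finite differences with independent streams, and adaptive run lengths. It does not cover common random numbers, since replaying random numbers is one way of restoring a state.

**THEOREM 4**

For every unbranched procedure with budget $C$, some model in $\mathcal M(a,\infty,B)$ gives a mean square error of at least $cC^{-2a/(2a+1)}$.

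*Proof*

Take $h=(2L)^{-1/2}$, and let $L$ be the smallest integer with $(2L)^{2a+1}\ge4N$. Write $\mathbb P_0$ and $\mathbb P_1$ for the laws of the record under the null and excursion models.

Consider step $t$ of one run, whose costs are denoted by $y_1,y_2,\dots$. Let $\mu_t$ be the conditional mean of $y_t$ under $\mathbb P_1$, given the earlier record and the current input. Only an excursion that began at a step $s\ge1$ with $t-2L<s\le t-L$ contributes to $\mu_t$. For such $s$, put

$$\sigma_s=\mathrm{sgn}(\zeta_s+\dots+\zeta_{s+L-1}),\qquad\Lambda_{s,t}=\prod_{u=s+L}^{t-1}(1+h\sigma_sy_u).$$

Compare the event that an excursion began at $s$ with the event that the run was idle at steps $s-1,\dots,t-1$. Both require an idle state at $s-1$. In Bayes' formula, the factors due to earlier steps, other runs, the inputs and the procedure's choices are the same for both events. The ratio of their posterior probabilities is therefore
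$$\frac{q\Lambda_{s,t}}{(1-q)^{t-s}}\le2q\Lambda_{s,t}.$$
This also bounds the posterior probability of the first event. There are at most $L$ values of $s$, so

$$\mu_t^2\le4h^2q^2L\sum_s\Lambda_{s,t}^2. \tag{18}$$

Under $\mathbb P_0$, each cost is a fair sign given the past, and the decision to simulate it is made before it is drawn. Each factor of $\Lambda_{s,t}$ thus multiplies the second moment by at most $1+h^2$. Since $(1+h^2)^L\le2$, successive conditioning gives

$$\mathbb E_0[\Lambda_{s,t}^2;\ \text{the run reaches step }t]\le2\,\mathbb P_0(\text{the run reaches step }s).$$

Each $s$ appears in (18) for at most $L$ values of $t$. The probabilities on the right, summed over all runs and all $s$, total at most $N$.

Because $\mu_t^2\le h^2\le1/2$, a step contributes $-\frac12\ln(1-\mu_t^2)\le\mu_t^2$ to the relative entropy. The chain rule now yields
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le8h^2q^2L^2N=2N(2L)^{-2a-1}\le\tfrac12 .$$
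By Pinsker's inequality, $\|\mathbb P_0-\mathbb P_1\|\le1/2$. Finally, (17) gives $\Delta^2\ge cL^{-2a}\ge cC^{-2a/(2a+1)}$. $\square$

## 5. Two examples with a heavy-tailed queue

To show what the assumptions require in a familiar system, consider the sojourn times in a $GI/G/1$ queue,
$$X_j=(X_{j-1}-A_j)^++\zeta_j,\qquad X_0=0 .$$
The interarrival times $A_j$ have finite mean. The service times $\zeta_j$ have the Pareto density
$$f_\theta(z)=(\nu/\theta)(1+z/\theta)^{-\nu-1},\qquad z>0,$$
with $\nu>2$. Let $\Theta=(\theta_1,\theta_2)$, where $\theta_1>0$ and $\theta_2/(\nu-1)<EA_1$.

The score $\theta^{-1}[(\nu+1)z/(\theta+z)-1]$ is uniformly bounded. For a fixed horizon, so are the likelihood ratio and its derivative. Hence (A3) holds for both costs below, by dominated convergence.

Let $J_0=\min\{j\ge1:X_{j-1}\le A_j\}$. With common inputs, the chain from $x$ has merged with the chain from $0$ by time $J_0$. Consequently,
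$$\delta_k(0)\le P_\pi(J_0>k),\qquad\beta(k)\le2P_\pi(J_0>k).$$
If $\Gamma$ is the number of customers in a busy period, renewal theory gives
$$P_\pi(J_0>k)=\frac{E(\Gamma-k)^+}{E\Gamma}\le k^{-a}E\Gamma^{a+1}.$$
In a stable queue, $E\Gamma^{a+1}$ is finite when $E\zeta_1^{a+1}$ is finite [10, theorem 3.3.1]. Moreover, $\Gamma$ increases stochastically with $\theta$. Thus (A1) holds uniformly on $\Theta$ for every $a\in(1,\nu-1)$.

### 5.1. PROBABILITY OF A LONG SOJOURN

Let $g(x)=\mathbf 1\{x>x_0\}$, a cost for which ordinary perturbation analysis fails [12]. Here $p=\infty$. If $\nu>3$, theorem 2(i) gives the rate $C^{-1/2}$ up to logarithms, and the estimator needs no knowledge of the mixing exponent.

### 5.2. MEAN SOJOURN TIME

Let $g(x)=x$. The stationary waiting time has a finite $p$th moment when $E\zeta_1^{p+1}<\infty$ [1, theorem X.2.1]. The chain started empty is stochastically smaller than the stationary chain at $\theta_2$. So (A2) holds for $p<\nu-1$, after rescaling $g$.

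If $\nu>5$, choose $a=p\in(4,\nu-1)$. Then $b=a-2>2$, and theorem 2(i) applies again.

This queue has visible regenerations, but they serve here only to verify (A1). The estimator never looks for them.

## 6. Conclusion

For bounded costs and under (A1)–(A3), we have determined the optimal convergence exponent for every polynomial mixing order $a>1$. It is attained from costs and scores alone, provided that the simulator can be restarted from stored states. For $a\ge2$ it is the canonical exponent, which no unbranched procedure attains uniformly over the class.

These results concern rates. The constants and logarithmic factors in (10) are conservative, and we make no claim about performance at moderate budgets. We have not determined the optimal power of the logarithm, nor proved matching lower bounds for unbounded costs.
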